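# Envy-Free Equilibria from Nearly Equal Budgets in Price-Anticipating Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fixed budget resource allocation game of Feldman, Lai and Zhang, users spread their budgets over machines and each machine is divided in proportion to the bids. Equal budgets guarantee an envy-freeness of only $2\sqrt2-2\approx0.83$. We ask whether the administrator can remove the envy by choosing the budgets. For strongly competitive games with linear utilities and unlimited parallelism, we show that there are always budgets, within a factor $\kappa$ of one another, under which some Nash equilibrium is exactly envy-free. The constant satisfies $1.254<\kappa<1.255$, and no smaller factor works for all games. We also determine the optimal factor for every level of approximate envy-freeness. When the factor is unrestricted, a distributed algorithm finds budgets and an exact equilibrium that is $(1-\delta)$-envy-free in $O(m\log(m/\delta))$ rounds for $m$ users.

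## 1. Introduction

A simple way to share a cluster is to issue artificial currency, let users bid it on machines, and divide each machine in proportion to the bids. Feldman, Lai and Zhang [8] formulated this scheme as the *fixed budget game* and studied its efficiency and fairness. One of their fairness measures is *envy-freeness*, which compares a user's utility for his own share with his utility for the shares of others.

If users took prices as given, equal budgets would rule out envy, because everyone could afford everyone else's share [14]. This argument fails for users who anticipate prices. A user who copies a rival's bids raises the prices, and so obtains less than the rival had. With equal budgets, the tight guarantee is that a user values his own share at $2\sqrt2-2$ times any other share or more [8, 16].

The budgets, however, are the administrator's choice. Earlier work treats unequal budgets as a sacrifice of fairness. Wang and Martínez [15] reassign budgets to gain efficiency, and show that budgets within a factor $L$ of one another retain an envy-freeness of $2\sqrt{1+1/L}-2$. We ask the opposite question. *Can unequal budgets remove the envy, and how unequal must they be?*

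We answer it in the setting analyzed in [8]: utilities are linear, parallelism is unlimited, and each machine is valued by at least two users. There are three main results.

- **Nearly equal budgets remove all envy.** For any preferences there are budgets within a factor $\kappa<1.255$ of one another under which some Nash equilibrium is envy-free. The allocation rule is unchanged, every machine is fully allocated, and the efficiency keeps the order $\Omega(1/\sqrt m)$ known for $m$ users with equal budgets.

- **The tradeoff between unequal budgets and envy is determined exactly.** For every $\rho\le1$ we find the least budget ratio that always admits a $\rho$-envy-free equilibrium. In particular, $\kappa$ is optimal. For $1\le L\le1.24$, the best guarantee from well-chosen budgets of ratio at most $L$ is exactly $2\sqrt{1+L}-2$.

- **Without a limit on the ratio, fair budgets can be found quickly.** We give a sufficient test for envy-freeness that uses only bids and prices. Up to scale, exactly one pair of budgets and equilibrium passes it. A distributed algorithm converges to this pair, and reaches an exact equilibrium that is $(1-\delta)$-envy-free in $O(m\log(m/\delta))$ rounds, whatever the preferences and the number of machines.

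Our budgets depend on the preferences, and users treat them as fixed when they bid. A game may have several equilibria, and we do not claim that all of them are envy-free under our budgets.

Section 2 sets up the game. Section 3 derives the tradeoff, and Section 4 presents the test and the algorithm. Section 5 bounds the efficiency. Sections 6 and 7 discuss earlier work and open questions. The two longer proofs are in the appendices.

## 2. The Model

**Allocation.** There are $m$ users and $n$ machines. User $i$ has a budget $X_i>0$ and places bids $x_{ij}\ge0$ with $\sum_jx_{ij}=X_i$. Machine $j$ has price $Y_j=\sum_ix_{ij}$. User $i$ receives the share $r_{ij}=x_{ij}/Y_j$ of it, or nothing if $Y_j=0$. We write $\mathbf r_i=(r_{i1},\dots,r_{in})$.

**Utilities.** User $i$ has utility $U_i(\mathbf r_i)=\sum_jw_{ij}r_{ij}$, where $w_{ij}\ge0$ and $\sum_jw_{ij}=1$. The normalization affects neither equilibria nor envy. Throughout, the weights are *strongly competitive*: every machine has positive weight for at least two users.

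**Fairness.** An allocation is *$\rho$-envy-free* if $U_i(\mathbf r_i)\ge\rho\,U_i(\mathbf r_l)$ for all $i,l$. It is *envy-free* if this holds for $\rho=1$. The *budget ratio* is $\max_iX_i/\min_iX_i$. Scaling all budgets and bids together does not change the allocation.

**Equilibrium.** Bids form a Nash equilibrium if no user gains by redistributing his budget. Equilibrium prices are positive, since an arbitrarily small bid would win a machine of price zero. When prices are positive, each user's payoff is concave in his bids and differentiable at the current bids. Such bids therefore form an equilibrium if and only if there are $\lambda_i\ge0$ with

$$w_{ij}(1-r_{ij})\le\lambda_iY_j,\quad\text{with equality if }x_{ij}>0. \tag{1}$$

Multiplying by $r_{ij}$ and summing over $j$ gives

$$\lambda_iX_i\le U_i(\mathbf r_i). \tag{2}$$

As in [8], we also use the *perturbed game*, in which $Y_j=\varepsilon+\sum_ix_{ij}$ for some $\varepsilon>0$. Conditions (1) and (2) apply to it unchanged.

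**Values.** Call an equilibrium of either game *shared* if $r_{ij}<1$ for all $i,j$. This is automatic in the perturbed game. In a shared equilibrium every $\lambda_i$ is positive. Put $\beta_i=1/\lambda_i$, and call $v_{ij}=\beta_iw_{ij}$ the *value* of machine $j$ to user $i$. Condition (1) becomes

$$r_{ij}=(1-Y_j/v_{ij})^+, \tag{3}$$

read as $0$ when $v_{ij}=0$. Consequently, for every $s\ge0$,

$$v_{ij}(s-r_{ij})\le Y_j\,\frac{s-r_{ij}}{1-r_{ij}}. \tag{4}$$

Indeed, (4) is an equality if $r_{ij}>0$, and otherwise $v_{ij}\le Y_j$.

## 3. Envy at Nash Equilibrium

### 3.1 Two Special Cases

Two informal examples show where the constant comes from; Appendix B makes them precise. Each has a large machine, with so many bidders that its price is essentially fixed, and a small machine. User 1 has budget $1$ and spends it all on the small machine. We scale the other users' utilities so that a unit of money spent on the large machine yields a unit of utility.

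**One rival.** User 2 values the small machine at $9/4$. By (1) he bids $1/2$ on it, so the shares are $2/3$ and $1/3$. His utility is $3/4+(X_2-1/2)$, while the share of user 1 is worth $3/2$ to him. He is envious unless $X_2\ge5/4$.

**Two rivals.** Money given to one user may make another envious. Choose the values so that users 1, 2 and 3 hold the shares $0.62$, $0.32$ and $0.06$. If user 2 does not envy user 1, and user 3 does not envy user 2, the same calculation gives

$$X_3\ge\frac1{0.62}\left(0.06+\frac{0.26}{0.94}+\frac{0.30}{0.68}\right)>1.254 .$$

One might expect longer chains of envy to require ever larger budgets. We show next that three users already give the worst case.

### 3.2 General Games

Fix $0<\rho\le1$. For the shares $s_1,\dots,s_T$ that a chain of users holds on one machine, define

$$F_\rho(s_1,\dots,s_T)=s_T+\sum_{t=2}^T\rho^{T-t}\,\frac{\rho s_{t-1}-s_t}{1-s_t}.$$

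Let

$$K_3(\rho)=\max_{\substack{a\ge b\ge c\ge0\\a+b+c=1}}\frac{F_\rho(a,b,c)}a,\qquad K(\rho)=\max\Big\{1,\ \rho+\frac{\rho^2}4,\ K_3(\rho)\Big\},\qquad\kappa=K(1).$$

**Lemma 1.** *If $s_1,\dots,s_T\ge0$ have sum at most $1$, and $s_t<1$ for $t\ge2$, then*
$$F_\rho(s_1,\dots,s_T)\le K(\rho)\,s_1 .$$
*Moreover, $1.254<\kappa<1.255$, and $K(\rho)=\max\{1,\rho+\rho^2/4\}$ for $\rho\le0.995$.*

The proof is in Appendix A. Summing this inequality over the machines controls envy in the whole system.

**Lemma 2.** *Consider a shared equilibrium of the original or perturbed game, and any $T$ distinct users, numbered $1,\dots,T$. Suppose that $U_t(\mathbf r_t)\le\rho\,U_t(\mathbf r_{t-1})$ for $2\le t\le T$. Then:*

*(i) $X_T\le K(\rho)X_1$.*

*(ii) If $\rho<1$, the chain does not close into a cycle: $U_1(\mathbf r_1)>\rho\,U_1(\mathbf r_T)$.*

*Proof.* (i) By the hypothesis and (4), for each $t\ge2$,

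$$0\le\sum_jv_{tj}(\rho r_{t-1,j}-r_{tj})\le\sum_jY_j\,\frac{\rho r_{t-1,j}-r_{tj}}{1-r_{tj}}.$$

Multiply by $\rho^{T-t}$, sum over $t$, and add $X_T=\sum_jY_jr_{Tj}$. Lemma 1 then gives

$$X_T\le\sum_jY_jF_\rho(r_{1j},\dots,r_{Tj})\le K(\rho)\sum_jY_jr_{1j}=K(\rho)X_1 .$$

(ii) By (3), the shares on each machine are ordered in the same way as the values. Put $\mathbf r_0=\mathbf r_T$. The rearrangement inequality, applied to each machine, gives

$$\sum_t\beta_tU_t(\mathbf r_{t-1})\le\sum_t\beta_tU_t(\mathbf r_t).$$

The right side is positive by (2). In a cycle it would be at most $\rho$ times the left side, which is impossible. ∎

Lemma 2 suggests a rule for the administrator. Give a budget slightly above $K(\rho)$ to every user who is too envious, and budget $1$ to every user who meets the target strictly. By (ii), a chain of envy ends at a user of the second kind. By (i), it cannot start at a user of the first kind. So no one is too envious at a fixed point of the rule. Appendix B carries out this argument and gives matching examples, which together prove the following.

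**Theorem 1.** *Let $0<\rho\le1$.*

*(a) For any strongly competitive linear utilities, there are budgets in $[1,K(\rho)]$ under which the game has a $\rho$-envy-free Nash equilibrium.*

*(b) For every $L$ with $1\le L<K(\rho)$, there are strongly competitive linear utilities for which no budgets of ratio at most $L$ admit a $\rho$-envy-free Nash equilibrium.*

The case $\rho=1$ shows that $\kappa$ is the optimal ratio for exact envy-freeness. Solving $L=\rho+\rho^2/4$ gives the guarantee $2\sqrt{1+L}-2$ for $1\le L\le1.24$.

## 4. Algorithms

The proof of Theorem 1 uses a fixed point theorem and does not show how to find the budgets. In this section we drop the limit on their ratio and construct an envy-free equilibrium directly.

### 4.1 A Test for Envy

Spending understates what a large share is worth, because its holder restrains his bid to keep the price low. We therefore introduce a second way to account for shares. Let

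$$f(t)=\begin{cases}0,&0\le t\le1,\\ \ln t,&1\le t\le e,\\ t/e,&t\ge e,\end{cases}\qquad\qquad p(r)=f\Big(\frac1{1-r}\Big).$$

In a shared equilibrium, the *charge* of user $i$ is

$$E_i=\sum_jY_j\,p(r_{ij})=\sum_jY_j\,f(v_{ij}/Y_j).$$

No one pays the charge. It is a statistic, and the first expression shows that it can be computed from bids and prices alone. Since $1-1/t\le\ln t\le f(t)\le t-1$ for $t\ge1$,

$$X_i\le E_i\le\beta_iU_i(\mathbf r_i). \tag{5}$$

**Lemma 3.** *Every shared equilibrium is $(\min_iE_i/\max_iE_i)$-envy-free.*

*Proof.* We claim that for $r,s\in[0,1)$ with $r+s\le1$,

$$\frac{s-r}{1-r}\le p(s)-p(r).$$

If $r\le1-1/e$, then $p(r)=-\ln(1-r)$ and $p(s)\ge-\ln(1-s)$. The claim follows from the convexity of $-\ln(1-r)$.

Otherwise let $y=1-r$, so that $s\le y<1/e$ and $p(r)=1/(ey)$. Since $p(s)\ge s$, it suffices to show $s-1+y\le ys-1/e$. This is the same as $(1-y)(1-s)\ge1/e$, which holds because $(1-1/e)^2>1/e$.

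For $l\ne i$, the claim and (4) give $\beta_i\big(U_i(\mathbf r_l)-U_i(\mathbf r_i)\big)\le E_l-E_i$. By (5), $U_i(\mathbf r_l)/U_i(\mathbf r_i)\le\max\{1,E_l/E_i\}$. ∎

Call a shared equilibrium *balanced* if every charge equals $1$. By Lemma 3, a balanced equilibrium is envy-free.

### 4.2 Balancing the Charges

Since the budgets are free, we can search over the multipliers instead. Given a positive vector $\beta$, put $v_{ij}=\beta_iw_{ij}$. By strong competitiveness, exactly one positive price makes the shares (3) sum to $1$, namely

$$Y_j(\beta)=\max_S\frac{|S|-1}{\sum_{i\in S}1/v_{ij}}. \tag{6}$$

Here $S$ ranges over nonempty sets of users with $v_{ij}>0$. The formula holds because the shares sum to at most $1$ exactly when $\sum_{i\in S}(1-Y_j/v_{ij})\le1$ for all such $S$. For each size, the best $S$ consists of the largest values, so the price can be found by sorting.

By (1), the bids $x_{ij}=Y_jr_{ij}$ are an exact equilibrium for the budgets $X_i=\sum_jx_{ij}$, whenever these are positive. Every shared equilibrium of the original game arises in this way. Write $E_i(\beta)$ for the resulting charges, which satisfy (5) for every $\beta$.

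With $\eta=1/(m+1)$, the algorithm is as follows.

1. Every user starts with $\beta_i=1$.
2. In each round, user $i$ sends $\beta_iw_{ij}$ to each machine $j$, which returns the price (6). He computes $E_i(\beta)$ and replaces $\beta_i$ by $\beta_i\big(1+\eta(1-E_i(\beta))\big)$. All users update simultaneously.
3. After the last round, output the bids and budgets determined by $\beta$.

The analysis rests on one comparison. The linear piece of $f$ was chosen to make it true, by ensuring that a user's charge never rises when his rivals raise their values.

**Lemma 4.** *Suppose that $E_l(\beta)\le1$ for all $l$, and that $\beta'\ge\gamma\beta$ coordinatewise for some $\gamma>0$. For a user $i$, write $\beta_i'=\theta\gamma\beta_i$, so that $\theta\ge1$. Then*
$$E_i(\beta')\le\gamma\big(E_i(\beta)+(\theta-1)(m+1)\big).$$

*Proof.* Write $Y_j=Y_j(\beta)$ and $v_{ij}=\beta_iw_{ij}$. By (6), $Y_j(\beta')\ge\gamma Y_j$. Since $f(t)/t$ is nondecreasing, $Yf(v/Y)$ is nonincreasing in $Y$. Hence

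$$E_i(\beta')\le\gamma\sum_jY_jf(\theta v_{ij}/Y_j).$$

On $[t,\infty)$ the slope of $f$ is at most $\max\{1/t,1/e\}$, so

$$f(\theta t)-f(t)\le(\theta-1)\max\{1,t/e\}\le(\theta-1)(1+f(t)).$$

The sum is therefore at most $E_i(\beta)+(\theta-1)\big(\sum_jY_j+E_i(\beta)\big)$. Finally, $E_i(\beta)\le1$, and $\sum_jY_j=\sum_lX_l\le m$ by (5). ∎

**Theorem 2.** *For any strongly competitive linear utilities, there is exactly one pair consisting of a budget vector and a balanced equilibrium. The algorithm converges to it. For $0<\delta<1$, after at least $(m+2)\ln\big(e(m+1)^2/\delta\big)$ rounds it outputs positive budgets and an exact Nash equilibrium for them that is $(1-\delta)$-envy-free.*

*Proof.* **Existence.** Initially all charges are at most $1$, by (5). Lemma 4, with $\gamma=1$ and $\theta=1+\eta(1-E_i)$, shows that each round preserves this. So $\beta$ never decreases.

Since $t\le e(1+f(t))$,

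$$\beta_i=\sum_jv_{ij}\le e\Big(\sum_jY_j+E_i\Big)\le e(m+1).$$

Thus $\beta$ converges to some $\beta^*$. The charges are continuous in $\beta$, so the update rule forces $E_i(\beta^*)=1$ for all $i$. A user with a positive charge has a positive budget.

**Uniqueness.** Let $\beta$ be any vector whose charges are all at most $1$. Apply Lemma 4 with $\beta'=\beta^*$ and $\gamma=\min_i\beta_i^*/\beta_i$, at a user attaining the minimum. It gives $1\le\gamma$, so $\beta\le\beta^*$. If all charges of $\beta$ equal $1$, the roles can be exchanged, and $\beta=\beta^*$.

**Rate.** Let $\beta$ be the current vector and $\beta^+$ the next. Put $\gamma=\min_i\beta_i/\beta_i^*\le1$ and $h=1/\gamma-1$. For a user $i$, write $\beta_i=\theta\gamma\beta_i^*$. Lemma 4, with $\beta^*$ as the base vector, gives $\eta E_i(\beta)\le\gamma(\eta+\theta-1)$. Hence

$$\frac{\beta_i^+}{\beta_i^*}\ge\gamma\big(\theta+\eta(1-E_i(\beta))\big)\ge\gamma\big(1+(\theta-1+\eta)(1-\gamma)\big)\ge\gamma\big(1+\eta(1-\gamma)\big).$$

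The next value of $h$ therefore satisfies

$$h^+\le h\,\frac{1-\eta\gamma}{1+\eta-\eta\gamma}\le\frac h{1+\eta}.$$

Initially $h\le e(m+1)$, and $\ln(1+\eta)\ge1/(m+2)$. After the stated number of rounds, $h\le\delta/(m+1)$.

Apply Lemma 4 once more, with $\beta'=\beta^*$ and $\gamma=1$. It gives $1\le E_i(\beta)+h(m+1)$. All charges thus lie in $[1-\delta,1]$, and Lemma 3 completes the proof. ∎

**Precision.** Each update may be rounded down by a factor of at most $1+\xi$, where $\xi=\delta\eta^2/10$, provided that no $\beta_i$ decreases. The charges still stay at most $1$, and

$$h^+\le\frac{1+\xi}{1+\eta}\,h+\xi\le\Big(1-\frac\eta2\Big)h+\xi .$$

So $O(m\log(m/\delta))$ rounds still suffice, with $O(\log(m/\delta))$ bits for each $\beta_i$. For rational weights the output is then rational, and the running time is polynomial in the input size and $\log(1/\delta)$.

**Budget ratio.** The function $p$ is convex and $p(0)=0$. If the largest share in the balanced equilibrium is $\bar r$, it follows that $X_i\le1\le X_i\,p(\bar r)/\bar r$. The budget ratio is thus at most $2\ln2<1.39$ when no user holds more than half of a machine, and it tends to $1$ as $\bar r\to0$. Unlike the bound of Theorem 1, this bound grows without limit as $\bar r\to1$.

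## 5. Efficiency

Splitting every machine equally is also envy-free, but its efficiency can be as low as $1/m$. Our equilibria keep the order of efficiency known for equal budgets.

**Theorem 3.** *Consider an envy-free equilibrium with budgets in $[1,A]$, or the balanced equilibrium with $A=1$. Its total utility is at least $1/\sqrt{(1+A)m}$ times the optimum. The geometric mean of its utilities is at least $1/(1+A)$ times the optimum.*

*Proof.* We adapt the argument of Brânzei, Gkatzelis and Mehta [3]. Write $u_i=U_i(\mathbf r_i)$. The allocation is complete and envy-free, so $u_i\ge1/m$. By (2) or (5), we have $\lambda_i\le u_i$ and $\sum_jY_j\le Am$.

For any allocation $(\mathbf s_i)$, condition (1) gives $w_{ij}s_{ij}\le w_{ij}r_{ij}+\lambda_iY_js_{ij}$. Therefore

$$\sum_i\frac{U_i(\mathbf s_i)}{u_i}\le m+\sum_jY_j\le(1+A)m .$$

The second claim follows by the AM–GM inequality. For the first, use $U_i(\mathbf s_i)\le1$, the Cauchy–Schwarz inequality, and $\sum_iu_i\ge1$:

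$$\sum_iU_i(\mathbf s_i)\le\sum_i\sqrt{U_i(\mathbf s_i)}\le\sqrt{(1+A)m\sum_iu_i}\le\sqrt{(1+A)m}\,\sum_iu_i .\qquad∎$$

## 6. Related Work

The relevant literature concerns either this game or the removal of envy in other models.

The game is a form of the trading post of Shapley and Shubik [12]. For equal budgets, Feldman, Lai and Zhang [8] show that two-user equilibria are envy-free, and Zhang [16] proves the bound $2\sqrt2-2$ for any number of users. Brânzei, Gkatzelis and Mehta [3] prove proportionality and a factor of $2$ for Nash welfare under concave increasing utilities. The closest work is that of Wang and Martínez [15], who also treat budgets as a control. Their envy bound covers all budgets of a given ratio, and weakens as the ratio grows. Ours concerns the best budgets and equilibrium, and improves until the envy disappears.

Formula (3) is standard for a single resource [10, 11]. Deng et al. [7] describe equilibria of pairwise lottery contests by their multipliers, and adjust the multipliers to approximate an equilibrium for given budgets in time polynomial in the inverse error. Monotone adjustment is familiar from markets with gross substitutes [2] and from first-price pacing [6]. What Section 4 adds is a charge that has this monotonicity and also certifies envy-freeness.

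In fair division, Budish [4] uses slightly unequal budgets to deal with indivisible goods in a price-taking market. Combining a fixed point with an acyclic envy graph is a classical method; see Varian [14] and Cole and Tao [5]. There, acyclicity comes from Pareto efficiency, which our equilibria need not have. Paths in the envy graph determine the least subsidies that remove envy when money enters the utilities [1, 9]. Tröbst and Vazirani [13] use chains of envy constraints to compare budgets in matching markets. In the present game money has no value of its own, and changing one budget can change every share.

## 7. Conclusions

For strongly competitive linear utilities, the envy caused by price anticipation can be removed at some equilibrium by budgets that differ by about a quarter. This amount is necessary in the worst case. Unlimited parallelism is essential. If three users share two identical machines and each may bid on only one, then in any equilibrium one user owns a machine and another holds at most half of one, whatever the budgets.

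Three questions remain. We do not know whether budgets can be chosen so that *every* equilibrium is envy-free, or whether budgets of ratio $\kappa$ can be found in polynomial time. Also, users who know how the budgets are set might try to influence them, and it would be useful to bound what they can gain.

## Appendix A. Proof of Lemma 1

Put $s_{T+1}=0$. For $t\ge2$, let $v_t=1/(1-s_t)$ and $u_t=v_t-1=s_tv_t$. Collecting the terms in each $s_t$ gives

$$F_\rho=\rho^{T-1}(s_1v_2-C),\qquad C=\sum_{t=2}^T\rho^{1-t}s_t(v_t-v_{t+1}). \tag{7}$$

Suppose that $F_\rho>K(\rho)s_1$ for some sequence, and take a shortest one. Then $s_1v_2-C>0$.

**The sequence is nonincreasing.** Otherwise let $t$ be the last index with $s_{t-1}<s_t$, and delete $s_t$. The terms of $C$ after index $t$ are nonnegative, and the deletion multiplies them by $\rho$. The remaining change in $s_1v_2-C$ is

$$(\rho^{1-t}s_t-\rho^{2-t}s_{t-1})(v_t-v_{t+1})\ge0 .$$

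The leading power of $\rho$ in (7) does not decrease either. We would thus have a shorter counterexample.

It follows that $s_1>0$ and $C\ge0$. Raising $s_1$ does not decrease $F_\rho/s_1$, so we may assume that $\sum_ts_t=1$.

**The sequence has at least four terms.** For $T=1$ the ratio $F_\rho/s_1$ is $1$. For $T=2$ it is $\rho(1+u_2)-u_2^2\le\rho+\rho^2/4$. For $T=3$ it is at most $K_3(\rho)$.

So $T\ge4$. Write $a,b,c,d$ for the first four terms, and let $v=v_2$. Note that $v\le2$, $c\le1/3$ and $v_4\le v_3\le3/2$. Let $C_1$ be the value of the sum $C$ at $\rho=1$, and put

$$q=C_1/a,\qquad Q=C/a,\qquad\tau=\sum_{t=4}^Ts_t,\qquad D=\sum_{t=4}^T(s_{t-1}-s_t)u_t .$$

Then $q\le\rho Q$. Since $\rho^3(v-Q)\ge F_\rho/a>K(\rho)\ge5\rho^2/4$, we have

$$\rho(v-Q)>\tfrac54,\qquad v>\tfrac54+q,\qquad Q<\tfrac34 . \tag{8}$$

Summation by parts gives

$$\sum_{t=3}^Ts_t(v_t-v_{t+1})=cu_3-D . \tag{9}$$

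**The third term satisfies $c\le q$.** Suppose that $z=c-q>0$. We have

$$C_1\ge\sum_{t=2}^Ts_t(s_t-s_{t+1})\ge b^2/2\ge c^2/2,$$

so $0<q<1/3$. Also $z\le1/4$. This is clear if $c\le1/4$. Otherwise $a<1/2$, so $q\ge c^2$ and $z\le c-c^2\le1/4$.

By (9) and $C_1=q(1-b-c-\tau)$, the following two expressions are equal:

$$S:=D-q\tau=b(v-v_3)+cu_3-q(1-b-c).$$

We bound the first from above and the second from below.

The terms of $D$ with $t\ge5$ sum to at most $v_4\sum_{t=5}^T(s_{t-1}-s_t)s_t\le v_4d^2/2$. Hence

$$S\le u_4\Big(c-\frac d2\Big)-qd=v_4\,d\Big(z-\big(\tfrac12-q\big)d\Big)\le\frac{3z^2}{4(1-2q)}\le\frac34(1+6q)z^2,$$

where the last step uses $q\le1/3$. Thus

$$(5+4q)S\le\Big(\frac{15}4+\frac{51}2q+18q^2\Big)z^2 . \tag{10}$$

Substituting $b=1-1/v$ in the second expression gives

$$S=v+\frac{v_3-q}v-2-c+qc .$$

This is increasing in $v$ for $v\ge5/4$, because $v_3-q\le3/2<25/16$. By (8), we may replace $v$ by $5/4+q$ to get a lower bound. Using $v_3\ge1+c+c^2+c^3$ and $c=q+z$, we obtain

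$$\begin{aligned}(5+4q)S&\ge\tfrac14-c-2q+4c^2+4q^2+qc+4c^3+4q^2c\\&=\big(\tfrac12-3q-\tfrac32z\big)^2+\tfrac12z+\tfrac74z^2+4c^3+4q^2c .\end{aligned}$$

Since $z\le1/4$, we have $z/2\ge2z^2$ and $c\ge z\ge4z^2$. The AM–GM inequality, applied to $q,z/2,z/2$, gives $4c^3\ge27qz^2$. Therefore

$$(5+4q)S\ge\Big(\frac{15}4+27q+16q^2\Big)z^2 .$$

Together with (10) and $q>0$, this forces $q\ge3/4$, a contradiction.

**Three terms do at least as well.** Consider the sequence $(a+\tau,b,c)$, and let $C'$ be its sum in (7). By (9), $C\ge C'-\rho^{-2}D$. For $t\ge4$ we have $(s_{t-1}-s_t)u_t\le s_{t-1}s_t\le cs_t$. So $D\le c\tau\le\rho Q\tau$, and

$$C'\le aQ+\tau Q/\rho\le(a+\tau)Q/\rho .$$

It follows that $K_3(\rho)\ge\rho^2v-\rho Q$. By (8),

$$\rho^2v-\rho Q-\rho^3(v-Q)=\rho(1-\rho)\big(\rho(v-Q)-Q\big)\ge0 .$$

Hence $K_3(\rho)\ge\rho^3(v-Q)>K(\rho)$. This contradiction proves the inequality.

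**Numerical values.** The point $(0.62,0.32,0.06)$ shows that $\kappa=K_3(1)>1.254$. For the upper bound, let $k=1.255$. When $a+b+c=1$,

$$ka-F_1(a,b,c)=\frac{1+c}{1-b}+(1-b)\Big(k+\frac1{1-c}\Big)-3-(1+k)c .$$

By the AM–GM inequality, this is positive provided that

$$4(1+c)(1+k-kc)-(1-c)\big(3+(1+k)c\big)^2>0 .$$

The left side is at least

$$0.02-0.53c+3.4c^2+5c^3=5c(c-0.06)^2+(4c^2-0.548c+0.02),$$

and the last quadratic has negative discriminant. So $\kappa<1.255$.

Finally, $C\ge C_1$ for nonincreasing sequences, so (7) gives $K_3(\rho)\le\rho^2\kappa$. This is at most $\rho+\rho^2/4$ when $\rho(\kappa-1/4)\le1$, which holds for $\rho\le0.995$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Existence

Fix $0<\varepsilon<1$ and work in the perturbed game. Put $\rho'=(1-\varepsilon)\rho$ and $K'=K(\rho)+\varepsilon$.

A *state* gives each user a budget $X_i\in[1,K']$ and a probability vector $\sigma_i$ over the machines. His bids are $x_{ij}=X_i\sigma_{ij}$. The quantity

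$$g_i=\rho'\max_{l\ne i}U_i(\mathbf r_l)-U_i(\mathbf r_i)$$

is a continuous function of the state. Map each state to the set of states $(X',\sigma')$ such that, for every $i$:

- $\sigma_i'$ is a best way to divide $X_i$ against the current bids of the others;
- $X_i'=K'$ if $g_i>0$, and $X_i'=1$ if $g_i<0$.

The states form a compact convex set. Payoffs are continuous, and concave in a user's own bids. The map therefore has nonempty convex values and a closed graph, and Kakutani's theorem gives a fixed point. Its bids form an equilibrium of the perturbed game for its budgets.

At this fixed point, draw an arc from $i$ to $l\ne i$ whenever $U_i(\mathbf r_i)\le\rho'U_i(\mathbf r_l)$. By Lemma 2(ii), applied with $\rho'<1$, there is no directed cycle.

Suppose that $g_i>0$, so that $X_i=K'$. Follow arcs from $i$ until reaching a user $l$ with no outgoing arc. Then $g_l<0$, so $X_l=1$. Since $\rho'\le\rho$, Lemma 2(i) applies to this path with parameter $\rho$. It gives $K'\le K(\rho)$, a contradiction. The fixed point is therefore $\rho'$-envy-free.

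It remains to remove the perturbation. By (2), $\lambda_i\le1$ for every $i$. Of two users who value machine $j$, one holds at most half of it. By (1), $Y_j\ge w_{\min}/2$, where $w_{\min}$ is the least positive weight.

Let $\varepsilon\to0$ along a sequence on which the budgets, bids and multipliers $\lambda_i$ converge. The limiting prices are positive, so the shares converge and (1) holds in the limit. The limit is a $\rho$-envy-free equilibrium of the original game, with budgets in $[1,K(\rho)]$.

### B.2 Tightness

Let $1\le L<K(\rho)$. Since $K(\rho)>1$, there is a nonincreasing sequence $s_1,\dots,s_T$ with $T\in\{2,3\}$, sum $1$, and $F_\rho(s_1,\dots,s_T)=K(\rho)s_1$. It is either a maximizer for $K_3(\rho)$ or the pair $\big(\frac2{2+\rho},\frac\rho{2+\rho}\big)$. Put

$$V_t=\frac1{s_1(1-s_t)}\quad(2\le t\le T),\qquad V_{T+1}=\frac1{s_1}.$$

These numbers are nonincreasing in $t$.

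**The game.** The administrator can influence the price of the large machine in Section 3.1, so we include a copy of the example for each approximate price. For an integer $M\ge2$, let $N=M^2$, and let $\Theta$ consist of $M+1$ equally spaced points from $1$ to $L$. We give the weights before normalization.

There is one large machine, and $N$ background users value only this machine. For each $\theta\in\Theta$ there is a small machine and a group of $T$ users:

- User 1 of the group has weight $1$ on this small machine and weight $1$ on the large machine.
- User $t\ge2$ has weight $V_t$ on this small machine and weight $N\theta$ on the large machine.

All other weights are zero. The game is strongly competitive. Suppose that for every $M$ it has a $\rho$-envy-free equilibrium with budget ratio at most $L$. Scale the budgets into $[1,L]$.

**Passing to a limit.** No user owns the whole large machine, since a background user without a share would deviate. By (1), every $\lambda_i$ is positive, and no one bids on a machine of weight zero. The price $Y_0$ of the large machine satisfies

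$$N\le Y_0\le L(N+3M+3).$$

We can therefore choose one group for each $M$ so that $N\theta/Y_0\to1$. Pass to a subsequence along which the bids and shares of this group converge. In the limit, let $Y$ be the price of its small machine, $r_t$ the share of user $t$ on that machine, and $z_t$ his bid on the large machine. His limiting budget is $z_t+Yr_t\in[1,L]$.

The marginal utility of money on the large machine tends to $1$ for users $t\ge2$, and to $0$ for user 1. Condition (1) thus has the following consequences:

$$\begin{aligned}z_t>0&\ \Longrightarrow\ V_t(1-r_t)\le Y&&(t\ge2),\\ r_t>0&\ \Longrightarrow\ V_t(1-r_t)\ge Y&&(t\ge2),\\ z_1>0&\ \Longrightarrow\ r_1=1 .\end{aligned}$$

**The shares.** We claim that $Y\ge1/s_1$. Suppose not. If $r_t\le s_t$ for some $t\ge2$, then $Yr_t<1$, so $z_t>0$. The first implication gives $Y\ge V_t(1-s_t)=1/s_1$, which we have excluded. Hence $r_t>s_t$ for all $t\ge2$, and so $r_1<s_1$. But then $Yr_1<1$ and $z_1>0$, contradicting the third implication.

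With $Y\ge1/s_1$, the second implication gives $r_t\le s_t$ for all $t\ge2$. Consequently $r_1\ge s_1$.

**The budget of user $T$.** In the limit, a bid of $z$ on the large machine buys a share worth $z$ to each user $t\ge2$. Since the allocation is $\rho$-envy-free,

$$z_t+V_tr_t\ge\rho\,(z_{t-1}+V_tr_{t-1})\qquad(2\le t\le T).$$

Multiply these inequalities by $\rho^{T-t}$ and add them. Using $z_1\ge0$ and $Y\ge V_{T+1}$, we get

$$L\ge z_T+Yr_T\ge\rho^{T-1}V_2r_1-\sum_{t=2}^T\rho^{T-t}(V_t-V_{t+1})r_t .$$

Replacing each $r_t$ by $s_t$ does not increase the right side. By (7), the result is $F_\rho(s_1,\dots,s_T)/s_1=K(\rho)>L$, a contradiction. For some $M$, therefore, no budgets of ratio at most $L$ admit a $\rho$-envy-free equilibrium. ∎
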